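\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PO}{\mathbb{P}_{\Omega}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\om}{\omega}
\newcommand{\dx}{\,\mathrm{d}x}
\numberwithin{equation}{section}

\begin{document}

\title{A short convergence proof for unsupervised Legendre--Galerkin neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ko, Yun and Hong that unsupervised Legendre--Galerkin neural networks (ULGNet) converge almost surely for linear second-order elliptic equations. The training loss of an empirical minimizer obeys a bound that holds for every sample. We transfer this bound to the population loss by cutting the sample into blocks of fixed length. The only limit theorem used is the strong law of large numbers for bounded real random variables. The proof needs no concentration inequality, no minimizer of the population loss, and no formula for the stiffness or mass matrix.
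\end{abstract}

\section{Introduction}

Neural networks are now a common tool for approximating solutions of partial differential equations (PDEs). The deep Ritz method \cite{EY} and physics-informed neural networks \cite{RPK}, in their basic forms, train one network for each set of data. The unsupervised Legendre--Galerkin neural network (ULGNet) of Choi, Kim and Hong \cite{CKH} handles a whole family of data at once. It maps the parameters of the forcing term to the coefficients of a spectral expansion, and it is trained on the Galerkin residual at randomly drawn parameters.

Ko, Yun and Hong \cite[Theorem 4.3]{KYH} proved that this method converges. For a fixed spectral basis, they showed that the prediction tends almost surely to the Galerkin solution as first the sample and then the network grows, provided that the Rademacher complexity of each loss class vanishes in the limit. Their analysis is close to the framework of Shin, Zhang and Karniadakis \cite{SZK}. It splits the error at a minimizer of the population loss and estimates both parts with eigenvalue bounds. It then passes to the $H^1$-norm through the band structure of the Galerkin matrices. Its probabilistic step quotes an exponential tail bound for empirical processes \cite[Theorem 4.10]{W}. That bound rests on symmetrization and on McDiarmid's martingale inequality \cite{McD}, and it gives an almost sure statement through the Borel--Cantelli lemma.

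Later work keeps much of this structure. Hong, Ko and Lee \cite{HKL} use the same splitting for a finite element version of the method; they track condition numbers and bound the sampling error in expectation. Sivalingam, Govindaraj and Hendy \cite{SGH} treat fractional equations. They replace the matrix analysis by stability and boundedness assumptions, but retain the splitting and the tail bound.

The aim of this paper is to prove the theorem of \cite{KYH}, under the same hypotheses, without the splitting, the tail bound or the matrix analysis. Since the Galerkin coefficients can be approximated uniformly, the minimal training loss is small for \emph{every} sample. It therefore suffices to bound the population loss from above by the training loss. We do so on blocks of a fixed length $\ell$. The worst-case errors on different blocks are independent and identically distributed (i.i.d.), so the ordinary strong law controls their average. Their mean is at most twice the Rademacher complexity at size $\ell$.

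These devices are classical. The subadditivity of empirical discrepancies was exploited by Steele \cite{St}, and comparison with blocks of fixed length is the easy half of Kingman's subadditive ergodic theorem \cite{Ki}. Our estimate for one block is a one-sided arrangement of the symmetrization argument of \cite{VC, GZ}. Bounding the error directly by the residual is also standard; see \cite{SZK}. The contribution here is the shorter proof that results from combining them, and we write out every step.

Section~\ref{sec:prelim} describes the method and the assumptions. Section~\ref{sec:abstract} gives the argument for an arbitrary invertible Galerkin matrix. Section~\ref{sec:pde} checks invertibility and deduces the main theorem, and Section~\ref{sec:conclusion} closes with remarks on its scope.

\section{Preliminaries and mathematical setting}\label{sec:prelim}

Let $\Omega\subset\R^d$ be compact, let $\PO$ be a Borel probability measure on $\Omega$, and let $\om_1,\om_2,\dots$ be i.i.d.\ with law $\PO$. For a continuous function $g:\Omega\to\R$ we write
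\[
Pg=\int_\Omega g\,\mathrm{d}\PO,\qquad P_Mg=\frac1M\sum_{m=1}^M g(\om_m).
\]
The Euclidean norm is $|\cdot|$, and $L^2$-norms over $\Omega$ refer to $\PO$. In \cite{KYH}, $\PO$ is the uniform law on a cube, and integrals and sample means carry the volume of the cube as a factor. This factor affects neither minimizers nor convergence.

For $\nu\geq0$ we consider
\begin{equation}\label{eq:pde}
-u''+\nu u=f(\cdot\,;\om)\quad\text{in } I=(-1,1),
\end{equation}
with either $u(\pm1)=0$ or $u'(\pm1)=0$, under the assumption
\begin{equation}\label{eq:f}
f\in C(\Omega;L^1(I)).
\end{equation}

\subsection{Legendre--Galerkin neural network}

Let $L_k$ be the Legendre polynomials. We use only that they are nonzero, that they are orthogonal in $L^2(I)$, and that $L_0=1$. Fix $N\geq2$. The basis functions, which go back to Shen \cite{Sh}, are
\begin{equation}\label{eq:basis}
\phi_k=L_k+a_kL_{k+1}+b_kL_{k+2},\qquad 1\leq k\leq N-1.
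\end{equation}
The numbers $a_k,b_k$ are chosen to enforce the boundary condition, and their values will not matter. Define the linear map $U:\R^{N-1}\to H^1(I)$, the Galerkin matrix $A$ and the load vector $F$ by
\[
Uy=\sum_{k=1}^{N-1}y_k\phi_k,\qquad
A_{jk}=\int_I(\phi_j'\phi_k'+\nu\phi_j\phi_k)\dx,\qquad
F_j(\om)=\int_I f(x;\om)\phi_j(x)\dx.
\]
The matrix $A$ is invertible, as we check in Lemma~\ref{lem:inv}. The Galerkin solution of \eqref{eq:pde} is
\[
u_N=U\alpha^*,\qquad \alpha^*=A^{-1}F.
\]
Since the $\phi_j$ are bounded, \eqref{eq:f} makes $F$ and $\alpha^*$ continuous on $\Omega$.

For a continuous map $\alpha:\Omega\to\R^{N-1}$, the $j$-th entry of $A\alpha-F$ is the weak residual of $U\alpha$ tested against $\phi_j$. The pointwise, population and empirical losses of the ULGNet are therefore
\[
r_\alpha(\om)=|A\alpha(\om)-F(\om)|^2,\qquad \LL(\alpha)=Pr_\alpha,\qquad \LL^M(\alpha)=P_Mr_\alpha.
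\]

\subsection{Feed-forward neural networks}

Fix a sequence of feed-forward architectures with a continuous activation function. Let $\NN_n^*$ be the set of maps $\Omega\to\R^{N-1}$ realized by the $n$-th architecture, with no restriction on the weights. As in \cite[Section 2.2]{KYH}, the architectures are assumed throughout to be universal:
\begin{equation}\label{eq:universal}
\lim_{n\to\infty}\ \inf_{\beta\in\NN_n^*}\ \max_\Omega|\beta-\gamma|=0
\qquad\text{for every }\gamma\in C(\Omega;\R^{N-1}).
\end{equation}
For example, \eqref{eq:universal} holds for one hidden layer of $n$ neurons with any continuous non-polynomial activation \cite{LLPS}.

The ansatz class of \cite{KYH} has a bounded output layer. Take a constant $C_\alpha>\max_\Omega|\alpha^*|$ and a homeomorphism $\tau:\R\to(-C_\alpha,C_\alpha)$, such as $C_\alpha\tanh$; this is the map called $h\circ\sigma^*$ there. With $\tau$ acting componentwise, set
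\[
\NN_n=\{\tau\circ\beta:\beta\in\NN_n^*\}.
\]

\subsection{Problem formulation}

Let $\widehat\alpha(n,M)$ be any minimizer of $\LL^M$ over $\NN_n$, and let
\[
u_{N,n,M}=U\widehat\alpha(n,M)
\]
be the resulting prediction. Following \cite{KYH}, we assume that a minimizer exists; Remark~\ref{rem:inexact} removes this assumption. The quantity to be estimated is $\|u_N-u_{N,n,M}\|_{L^2(\Omega;H^1(I))}$, with $N$ fixed.

\section{Abstract convergence analysis}\label{sec:abstract}

In this section we use no property of $A$ other than invertibility. The linear map $UA^{-1}:\R^{N-1}\to H^1(I)$ has a finite operator norm $K$, because its domain is finite-dimensional. Since $U\alpha-u_N=UA^{-1}(A\alpha-F)$ at every $\om$, we have
\begin{equation}\label{eq:stability}
\|u_N-U\alpha\|^2_{L^2(\Omega;H^1(I))}\leq K^2\LL(\alpha)
\qquad\text{for every }\alpha\in C(\Omega;\R^{N-1}).
\end{equation}
It remains to bound the population loss of $\widehat\alpha(n,M)$.

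\subsection{Approximation error}

We first bound the empirical loss. No probability is involved in this step.

\begin{lemma}\label{lem:approx}
Let $\delta_n=\inf_{\alpha\in\NN_n}\max_\Omega r_\alpha$. Then $\delta_n\to0$ as $n\to\infty$, and $\LL^M(\widehat\alpha(n,M))\leq\delta_n$ for all $n$, all $M$ and every sample.
\end{lemma}

\begin{proof}
By \eqref{eq:universal}, the continuous map $\tau^{-1}\circ\alpha^*$ is a uniform limit of networks $\beta_n\in\NN_n^*$. Since $\tau$ is uniformly continuous on bounded sets, $\alpha_n:=\tau\circ\beta_n\in\NN_n$ converges uniformly to $\alpha^*$. Thus $\delta_n\leq\max_\Omega|A(\alpha_n-\alpha^*)|^2\to0$. For the second claim, note that $\LL^M(\widehat\alpha(n,M))\leq\LL^M(\alpha)\leq\max_\Omega r_\alpha$ for every $\alpha\in\NN_n$.
\end{proof}

\subsection{Generalization error}

Let $\FF$ be a nonempty, uniformly bounded family of nonnegative continuous functions on $\Omega$. The suprema over $\FF$ below are lower semicontinuous functions of the sample points, and hence measurable.

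\begin{definition}\label{def:rad}
Let $X_1,\dots,X_\ell$ have law $\PO$ and let $\varepsilon_1,\dots,\varepsilon_\ell$ be uniform on $\{-1,1\}$, with all $2\ell$ variables independent. The \emph{Rademacher complexity} of $\FF$ is
\[
R_\ell(\FF)=\E\sup_{g\in\FF}\bigg|\frac1\ell\sum_{m=1}^\ell\varepsilon_m g(X_m)\bigg|.
\]
\end{definition}

The next statement is a one-sided form of the uniform law of large numbers. Its proof contains all the probability that we need.

\begin{theorem}\label{thm:transfer}
Suppose that $R_\ell(\FF)\to0$ as $\ell\to\infty$. Then, on a single event of probability $1$, every sequence $(g_M)$ in $\FF$ satisfies
\[
\limsup_{M\to\infty}Pg_M\leq\limsup_{M\to\infty}P_Mg_M.
\]
In particular, the sequence may depend on the sample in any way.
\end{theorem}

\begin{proof}
Fix $\ell\in\N$, cut the sample into consecutive blocks of length $\ell$, and put
\[
Z_j=\sup_{g\in\FF}\bigg(Pg-\frac1\ell\sum_{m=(j-1)\ell+1}^{j\ell}g(\om_m)\bigg),\qquad j\geq1.
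\]
Let $M\geq\ell$ and $q=\lfloor M/\ell\rfloor$. Averaging over the first $q$ blocks and then using $g\geq0$, we obtain for every $g\in\FF$
\[
Pg\leq\frac1{q\ell}\sum_{m=1}^{q\ell}g(\om_m)+\frac1q\sum_{j=1}^qZ_j
\leq\frac{M}{q\ell}\,P_Mg+\frac1q\sum_{j=1}^qZ_j.
\]
The $Z_j$ are bounded and i.i.d., so by the strong law their averages converge to $\E Z_1$ on an event $G_\ell$ of probability $1$. Also $M/(q\ell)\to1$ as $M\to\infty$. Hence, on $G_\ell$, every sequence $(g_M)$ in $\FF$ satisfies
\begin{equation}\label{eq:block}
\limsup_{M\to\infty}Pg_M\leq\limsup_{M\to\infty}P_Mg_M+\E Z_1.
\end{equation}

To estimate $\E Z_1$, take uniform signs $\varepsilon_1,\dots,\varepsilon_\ell$ and points $\om_1',\dots,\om_\ell'$ with law $\PO$, independent of each other and of the sample. Set $X_m=\om_m'$ if $\varepsilon_m=1$, and $X_m=\om_m$ if $\varepsilon_m=-1$. Conditionally on the signs, the $X_m$ are i.i.d.\ with law $\PO$. So the $X_m$ and $\varepsilon_m$ have the joint law required in Definition~\ref{def:rad}. If $\E'$ denotes expectation over the signs and the primed points only, then
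\[
Pg-g(\om_m)=2\,\E'[\varepsilon_mg(X_m)].
\]
Averaging over $m$ and moving the supremum inside $\E'$ gives
\[
\E Z_1=2\,\E\sup_{g\in\FF}\E'\bigg[\frac1\ell\sum_{m=1}^\ell\varepsilon_mg(X_m)\bigg]\leq2R_\ell(\FF).
\]
On the event $\bigcap_\ell G_\ell$, which has probability $1$, we insert this bound in \eqref{eq:block} and let $\ell\to\infty$.
\end{proof}

\section{Application to linear second-order elliptic PDEs}\label{sec:pde}

\subsection{Main theorem and convergence of approximate solutions}

We still have to show that $A$ is invertible. One argument covers both boundary conditions and every $\nu\geq0$, including the Neumann problem with $\nu=0$.

\begin{lemma}\label{lem:inv}
For any real numbers $a_k,b_k$ in \eqref{eq:basis}, the matrix $A$ is invertible.
\end{lemma}

\begin{proof}
Let $y\neq0$, let $j\geq1$ be the first index with $y_j\neq0$, and put $v=Uy$. By orthogonality, $\int_I vL_j\dx=y_j\int_IL_j^2\dx\neq0$, whereas $\int_IL_j\dx=0$. So $v$ is not constant, and $y\cdot Ay\geq\int_I|v'|^2\dx>0$.
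\end{proof}

We can now prove the main theorem of \cite{KYH}.

\begin{theorem}\label{thm:main}
Fix $N$ and assume \eqref{eq:f}. Suppose that for every $n\in\N$ the class
$\FF_n=\{|A\alpha-F|^2:\alpha\in\NN_n\}$
satisfies $R_M(\FF_n)\to0$ as $M\to\infty$. Then, with probability $1$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\limsup_{M\to\infty}\|u_N-u_{N,n,M}\|_{L^2(\Omega;H^1(I))}=0.
\end{equation}
\end{theorem}

\begin{proof}
The members of $\FF_n$ are nonnegative and continuous. They are uniformly bounded because $\tau$ and $F$ are bounded. Apply in turn \eqref{eq:stability}, Theorem~\ref{thm:transfer} with $g_M=r_{\widehat\alpha(n,M)}$, and Lemma~\ref{lem:approx}. With probability $1$, simultaneously for the countably many $n$, we get
\begin{align*}
\limsup_{M\to\infty}\|u_N-u_{N,n,M}\|^2_{L^2(\Omega;H^1(I))}
&\leq K^2\limsup_{M\to\infty}\LL(\widehat\alpha(n,M))\\
&\leq K^2\limsup_{M\to\infty}\LL^M(\widehat\alpha(n,M))\leq K^2\delta_n.
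\end{align*}
Since $\delta_n\to0$, this proves \eqref{eq:main}.
\end{proof}

\begin{remark}
In \cite{KYH} the inner limit is written as $\lim_{M\to\infty}$. The argument there bounds the error only from above and does not show that it converges for fixed $n$, so \eqref{eq:main} is the precise form of that result. As the errors are nonnegative, \eqref{eq:main} also holds with $\liminf$, and with $\lim$ whenever the inner limits exist.
\end{remark}

\begin{remark}\label{rem:inexact}
Exact minimizers are not needed. Suppose only that $\widehat\alpha(n,M)\in\NN_n$ satisfies $\LL^M(\widehat\alpha(n,M))\leq\inf_{\NN_n}\LL^M+\eta_{n,M}$. Then the same proof gives the bound $K^2(\delta_n+\limsup_M\eta_{n,M})$. In particular, \eqref{eq:main} holds for $\eta_{n,M}=1/M$, and such near-minimizers always exist.
\end{remark}

\subsection{Analysis in higher dimensions}

The extension in \cite[Section 4.2]{KYH} follows in the same way. Consider $-\Delta u+\nu u=f$ on $I^D$, with either homogeneous boundary condition and with $f\in C(\Omega;L^1(I^D))$. For $\mathbf{k}\in\{1,\dots,N-1\}^D$, put
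\[
\phi_{\mathbf{k}}(x)=\prod_{i=1}^D\phi_{k_i}(x_i),\qquad L_{\mathbf{k}}(x)=\prod_{i=1}^DL_{k_i}(x_i).
\]
Define $U$, $A$ and $F$ from this basis, with gradients in place of derivatives, and let the networks have $(N-1)^D$ outputs.

Only Lemma~\ref{lem:inv} has to be checked again. Given $y\neq0$, choose $\mathbf{j}$ with $y_{\mathbf{j}}\neq0$ for which $j_1+\dots+j_D$ is least. The function $\phi_{\mathbf{k}}$ is orthogonal to $L_{\mathbf{j}}$ unless $k_i\leq j_i$ for all $i$. Therefore
\[
\int_{I^D}(Uy)L_{\mathbf{j}}\dx=y_{\mathbf{j}}\int_{I^D}L_{\mathbf{j}}^2\dx\neq0,
\qquad\text{whereas}\qquad\int_{I^D}L_{\mathbf{j}}\dx=0.
\]
So $Uy$ is not constant, and $y\cdot Ay\geq\int_{I^D}|\nabla(Uy)|^2\dx>0$. Theorem~\ref{thm:main} thus holds in $L^2(\Omega;H^1(I^D))$ for every $D$.

\section{Conclusion}\label{sec:conclusion}

The convergence of the ULGNet reduces to three inequalities. The squared error is at most a constant times the population loss, because $A$ is invertible. The population loss is asymptotically at most the training loss, by the strong law applied to blocks. The training loss is at most $\delta_n$, because an average does not exceed a maximum. The same argument applies to any finite basis whose Galerkin matrix is invertible and whose load vector is continuous.

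As in \cite{KYH}, the decay of the Rademacher complexity is a hypothesis, and the prediction is compared with the Galerkin solution at fixed $N$. Concentration inequalities remain useful for confidence bounds at a given sample size, but the convergence theorem does not require them.

\end{document}
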